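# Order-Sharp Root Counts for Structured-Surrogate Double-Model Parameter Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structured-Surrogate Double-Model (SSDM) rule of Español, Juvonen, Siltanen, Trombini and Wu chooses a Tikhonov parameter by equating the distance between two reconstructions with a target. A scalar example with three roots was known, but the largest possible number of roots was not. Its order is determined here under the original assumptions: a common unitary eigenbasis, a contractive perturbation, and a penalty that is positive on the active modes. Let $\kappa$ be the largest finite factor by which the perturbation attenuates an active mode. For $\kappa\le2$, every target has at most three roots, so the known example is extremal in that class. In general, the worst-case number of roots is $\Theta(\kappa^{1/8})$, with an upper bound independent of the dimension, the forward operator, the penalty and the data. For periodic bilinear half-pixel deblurring of an $n$-pixel image, this gives $O(n^{1/8})$ roots. On even square grids, that order is attained by the $3\times3$ mean filter with a suitably chosen image.

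## 1 Introduction

Consider data $b=Ax+\eta$ from a discrete linear inverse problem. For a model matrix $B$, a penalty matrix $L$ and $\lambda>0$, the Tikhonov reconstruction is
$$x_\lambda(B)=(B^*B+\lambda L^*L)^\dagger B^*b .$$
Double-model rules choose $\lambda$ by comparing the reconstructions from two slightly different models. Juvonen et al. [2] use a grid shifted by half a pixel. Wu and Siltanen [3] use a rotated grid and assume that agreement improves monotonically with the parameter.

Español et al. [1] combine this idea with operator approximation [4]. Their SSDM rule takes a surrogate $\widetilde A$ and a perturbation $S$ that share an eigenbasis with $L$, and solves
$$\Phi(\lambda):=\|x_\lambda(\widetilde A)-x_\lambda(\widetilde AS)\|_2^2=\tau^2\|b\|_2^2 \tag{1}$$
for a target $\tau>0$. They prove that $\Phi$ decreases beyond an explicit threshold and, under a sign-change condition, that no data-independent threshold is smaller. Their selected parameters lie far below this threshold, where they use a data-dependent certificate. They also show that (1) can have three roots when $\widetilde A=L=1$ and $S=1/2$.

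How much worse can nonuniqueness become in dimension $n$? Clearing denominators bounds the number of roots by $4n$. Linear growth seems plausible, because each mode can create its own interval of increase (Remark 3.4). We show that the count is instead controlled by a single quantity, the strongest finite attenuation $\kappa$ applied by $S$.

Under the assumptions of [1], we prove:

- at most three roots occur when $\kappa\le2$, in any dimension (Theorem 2.2(i));
- at most $C\kappa^{1/8}$ roots occur in general, and there are examples with $2\lfloor\sqrt2\,\kappa^{1/8}\rfloor-1$ roots (Theorem 2.2(ii),(iii));
- for the bilinear half-pixel pair on even square grids with $n$ pixels, the worst case is $\Theta(n^{1/8})$, already for a fixed $3\times3$ blur (Theorem 6.1).

Multiple local minima have been studied for other selection criteria, such as cross-validation in ridge regression [5] and the quasi-optimality function [6]. Those works do not treat (1), and we know of no earlier dimension-free count for it. Two of our devices are classical. The use of a tangent subdomain to obtain a Blaschke condition goes back to Shapiro and Shields [7]. The duality between positive measures and nonnegative polynomials comes from moment theory [8].

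Section 2 states the main theorem. Sections 3 and 4 prove its upper bounds, Section 5 constructs the examples, and Section 6 treats deblurring. Two elementary estimates are deferred to Appendix A.

## 2 The SSDM discrepancy and its roots

### 2.1 Assumptions and main theorem

Let $\widetilde A,S,L\in\mathbb R^{n\times n}$ be diagonalized by one unitary matrix $Q$, with eigenvalues $\nu_k,\gamma_k,\nu_k^L$. Put $\widehat b=Q^*b$ and $\mu_k=|\nu_k^L|^2$. A mode is *active* if $\widehat b_k\ne0$.

**Assumption 2.1.** All $|\gamma_k|\le1$, every active mode has $\mu_k>0$, and $\Phi\not\equiv0$.

These are the hypotheses of [1, Theorem 3.6], which gives
$$\Phi(\lambda)<\Phi(0+)\quad\text{for }\lambda>0,\qquad \lim_{\lambda\to\infty}\Phi(\lambda)=0. \tag{2}$$
Define the *attenuation ratio* as
$$\max\{1/|\gamma_k|:\ k\text{ active},\ \nu_k\gamma_k\ne0\},$$
with value $1$ if the set is empty. Modes that $S$ annihilates are allowed and do not enter the ratio. A *root* is a positive solution of (1).

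**Theorem 2.2 (Number of roots).** *Let $\kappa\ge1$, and consider problems that satisfy Assumption 2.1 and have attenuation ratio at most $\kappa$.*

*(i) Mild attenuation. If $\kappa\le2$, every target has at most three roots, counted with multiplicity. Three distinct roots occur for every $\kappa>1$.*

*(ii) Upper bound. Every target has at most $C\kappa^{1/8}$ roots, counted with multiplicity, where $C$ is an absolute constant.*

*(iii) Lower bound. There are such a problem with $L=I$ and a target for which $\Phi-\tau^2\|b\|_2^2$ changes sign at least $2\lfloor\sqrt2\,\kappa^{1/8}\rfloor-1$ times.*

### 2.2 Two elementary shapes

For $t>0$ and $\alpha\ge\beta>0$, put
$$e_t(\lambda)=\frac1{(\lambda+t)^2},\qquad f_{\alpha,\beta}(\lambda)=\frac{(\lambda-p)^2}{N(\lambda)^2},$$
where $p=\sqrt{\alpha\beta}$ and $N(\lambda)=(\lambda+\alpha)(\lambda+\beta)$. We call $f=f_{\alpha,\beta}$ a *dip* of ratio $r=\sqrt{\alpha/\beta}$. With $q=p(1+r^{1/2}+r^{-1/2})$, differentiation gives
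$$-f'(\lambda)=\frac{2(\lambda-p)(\lambda-q)(\lambda+q-2p)}{N(\lambda)^3},\qquad \max\{3p,\sqrt{p\alpha}\}\le q\le3\sqrt{p\alpha}. \tag{3}$$
Thus a dip falls to zero at $p$, rises until $q$, and then falls again, as in [1, Lemma 3.4]. For $r>1$, expanding the square of $\sqrt\alpha/(\lambda+\alpha)-\sqrt\beta/(\lambda+\beta)$ gives
$$(\sqrt\alpha-\sqrt\beta)^2f_{\alpha,\beta}=\alpha e_\alpha+\beta e_\beta-\frac2{r-r^{-1}}\int_\beta^\alpha e_t\,dt. \tag{4}$$
The *elementary functions* are the $e_t$ and the dips with $1<r\le\kappa$.

**Lemma 2.3 (Reduction).** *$\Phi$ is a nonzero positive mixture of elementary functions.*

*Proof.* Diagonalization gives $\Phi=\sum_kc_k|\widehat b_k|^2$ over the active modes, where
$$c_k(\lambda)=\left|\frac{\nu_k}{|\nu_k|^2+\lambda\mu_k}-\frac{\nu_k\gamma_k}{|\nu_k\gamma_k|^2+\lambda\mu_k}\right|^2 .$$
Modes with $\nu_k=0$ contribute nothing. For the others, put $\alpha=|\nu_k|^2/\mu_k$ and $\beta=|\gamma_k|^2\alpha$. Separating magnitude and phase as in [1, Lemma 3.5],
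$$\mu_kc_k=\begin{cases}\alpha e_\alpha,&\gamma_k=0,\\ (\sqrt\alpha-\sqrt\beta)^2f_{\alpha,\beta}+2p(1-\cos\arg\gamma_k)/N,&\gamma_k\ne0.\end{cases} \tag{5}$$
Finally, $1/N=\int_0^1e_{\beta+u(\alpha-\beta)}\,du$. ∎

A linear inequality for $\Phi$ can therefore be checked on elementary functions. Rescaling $\lambda$ preserves this family up to positive factors, and we use such rescalings freely.

## 3 Location of the roots, and mild perturbations

### 3.1 All roots but one lie in a window

**Lemma 3.1 (Long-range comparison).** *Let $R=16/3$ if $\kappa\le2$, and $R=20\kappa$ otherwise. Then*
$$\Phi(x)>\Phi(y)+2y\Phi'(y)\qquad\text{whenever }0<x\le y/R .$$

The proof is in Appendix A.1.

**Corollary 3.2.** *Suppose (1) has a root, and let $\lambda_1$ be the smallest. Counted with multiplicity, the number of roots is odd, and at most one lies in $[R\lambda_1,\infty)$.*

*Proof.* Since $\Phi$ is a nonconstant rational function, the count is finite. It is odd by (2). Lemma 3.1 with $x=\lambda_1$ shows that $\Phi'(y)<0$ at every root $y\ge R\lambda_1$. Two consecutive roots cannot both have negative derivative. ∎

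### 3.2 A differential inequality

For $\kappa\le2$, all elementary functions satisfy one third-order inequality, which limits the number of roots inside the window.

**Lemma 3.3.** *If $\kappa\le2$, then $G=-\Phi'$ satisfies*
$$\lambda^2G''+5\lambda G'+\tfrac{15}2G>0\qquad(\lambda>0).$$

*Proof.* By scaling, take $\lambda=1$. Write $\ell(\Phi)$ for the left side. With $z=1/(1+t)$,
$$\ell(e_t)=3z^3(5-10z+8z^2)>0 .$$
To treat dips, set $t=e^\xi$ and
$$\psi(\xi)=\tfrac13t\,\ell(e_t)=5z^2-15z^3+18z^4-8z^5>0 .$$
Since $\partial_\xi^2z^j=jz^j(1-z)(j-(j+1)z)$,
$$\begin{aligned}\frac{9\psi''+4\psi}{z^2(1-z)}&=200-1525z+4244z^2-5040z^3+2160z^4\\&=\tfrac{12}5(30z^2-35z+9)^2+8z^2-13z+\tfrac{28}5>0 .\end{aligned}$$
Here the last quadratic has negative discriminant.

Let $I=[\log\beta,\log\alpha]$ have midpoint $\xi_0$ and half-length $s=\log r\le\log2$. Put $\omega=2/3$. Multiply $\psi''+\omega^2\psi>0$ by $\cos\omega(\xi-\xi_0)-\cos\omega s$, which is positive inside $I$, and integrate by parts twice. This gives
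$$\int_I\psi<\frac{\tan\omega s}{\omega}\bigl(\psi(\log\alpha)+\psi(\log\beta)\bigr).$$
On $(0,1/2]$, the quotient $(\tan x-x)/x^3$ increases, and it is less than $3/8$ at $x=1/2$. Hence $\omega^{-1}\tan\omega s\le s+s^3/6\le\sinh s$. By (4), $\ell(f_{\alpha,\beta})$ is a positive multiple of
$$\psi(\log\alpha)+\psi(\log\beta)-\frac1{\sinh s}\int_I\psi>0 .\qquad∎$$

*Proof of Theorem 2.2(i).* As a function of $\xi=\log\lambda$, the quantity $u=\lambda^2G$ satisfies $u''+\frac72u>0$. The interval $[\log\lambda_1,\log(R\lambda_1)]$ has length
$$\log(16/3)<1.674<1.679<\pi/\sqrt{7/2}.$$
Therefore some solution $v$ of $v''+\frac72v=0$ is positive on it. There,
$$\bigl(v^2(u/v)'\bigr)'=v\bigl(u''+\tfrac72u\bigr)>0 .$$
By Rolle's theorem, $u$ has at most two zeros in the window, so (1) has at most three roots there. Corollary 3.2 makes the total odd and at most four, hence at most three.

For $\kappa>1$, the scalar problem $\widetilde A=L=b=1$, $S=1/\kappa$ gives a multiple of a dip. Every sufficiently small positive level is crossed three times. ∎

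**Remark 3.4 (Turning points are unbounded).** Let $f$ be a dip of ratio $2$. By (5), the function $\Phi(\lambda)=\sum_{j=1}^n\Gamma^{-j}f(\lambda/\Gamma^j)$ arises from a diagonal problem with $S=I/2$. Since $|uf'(u)|\le C\min\{u,u^{-2}\}$, at $\lambda=\Gamma^ju$ we have $\Gamma^j\lambda\Phi'(\lambda)\to uf'(u)$ as $\Gamma\to\infty$. For large $\Gamma$ there are thus at least $n$ separate intervals of increase. Theorem 2.2(i) says that no positive level is crossed in two of them.

## 4 The data-independent upper bound

For large $\kappa$, rising and falling modes can nearly cancel. We first show that this cancellation cannot persist over a ratio much larger than $\sqrt\kappa$. Analyticity then limits the number of turning points. In this section and Appendix A.2, $\lesssim$ hides only absolute constants.

For an elementary function, let $g$ be its negative derivative. Define a majorant $g^*\ge|g|$ by $g^*=g$ for $e_t$, and by
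$$g^*(\lambda)=\frac{2(\lambda+p)(\lambda+q)(\lambda+q-2p)}{N(\lambda)^3}$$
for a dip. Mixing these with the weights of Lemma 2.3 gives $G=-\Phi'$ and a positive majorant $G^*$.

**Lemma 4.1 (Weighted fall exceeds weighted rise).** *There is an absolute constant $C_0\ge5$ with the following property. Let $\Lambda=C_0\sqrt\kappa$ and $w(\lambda)=\lambda^{1/2}+\Lambda^{-1/4}\lambda^{5/4}$. Then every dip of ratio at most $\kappa$ satisfies*
$$\int_1^\Lambda w\max\{g,0\}\,d\lambda\ \ge\ \frac{21}{20}\int_1^\Lambda w\max\{-g,0\}\,d\lambda .$$

The proof is in Appendix A.2.

**Lemma 4.2 (Steep points).** *There is an absolute constant $\delta>0$ such that every interval $[x,\Lambda x]$ contains a point where $G\ge\delta G^*$. We call such a point steep.*

*Proof.* Take $x=1$. For a dip, Lemma 4.1 gives $\int_1^\Lambda wg\ge\frac1{41}\int_1^\Lambda w|g|$.

On at least half of any interval $[y,2y]$, both $|\lambda-p|$ and $|\lambda-q|$ are at least $y/8$. At those points,
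$$\frac{|g|}{g^*}=\frac{|\lambda-p|}{\lambda+p}\cdot\frac{|\lambda-q|}{\lambda+q}\ge\frac1{33^2}.$$
Moreover, $wg^*$ varies by a bounded factor on $[y,2y]$. Cover $[1,\Lambda]$ by subintervals of this form, with overlap at most two. We obtain $\int_1^\Lambda wg\ge\delta\int_1^\Lambda wg^*$ for an absolute $\delta\in(0,1)$.

This inequality is trivial for $e_t$. It therefore holds for $G$ and $G^*$, and the claim follows. ∎

**Lemma 4.3 (Few zeros near a steep point).** *Let $x$ be steep, and list the positive zeros $y_j$ of $G$ with multiplicity. With $C_1=\log(2^{42}/\delta)$,*
$$\sum_{y_j>x}\sqrt{x/y_j}\le C_1,\qquad\sum_{y_j<x}\sqrt{y_j/x}\le C_1 .$$

*Proof.* Take $x=1$. Let $\operatorname{Re}\zeta>1/2$ and $\varrho=2|\zeta|$. For $\lambda=\zeta^2$ or $\lambda=\zeta^{-2}$, and any $t\ge0$,
$$|\lambda+t|\ge\frac{1+t}{4\varrho^3},\qquad|\lambda\pm t|\le4\varrho^2(1+t).$$
For the first bound, write $\zeta^2+t=\zeta(\zeta+t/\zeta)$ and $\zeta^{-2}+t=\zeta^{-1}(\zeta^{-1}+t\zeta)$, and bound each bracket below by its real part.

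Each $g$ has at most three linear factors in its numerator and six in its denominator. Hence $|G(\zeta^{\pm2})|\le4^9\varrho^{24}G^*(1)$. The functions
$$E_\pm(\zeta)=G(\zeta^{\pm2})/(2\zeta)^{24}$$
are therefore holomorphic and bounded by $2^{18}G^*(1)$ in the half-plane. They also satisfy $E_\pm(1)\ge2^{-24}\delta G^*(1)$.

For each real zero $\zeta_j>1$ of $E_\pm$, divide by $(\zeta-\zeta_j)/(\zeta+\zeta_j-1)$, which has modulus one on the boundary. The maximum principle for bounded functions gives
$$2^{-42}\delta\le\prod_j(1-1/\zeta_j)\le\exp\Bigl(-\sum_j1/\zeta_j\Bigr).$$
The two signs give the two claims. ∎

*Proof of Theorem 2.2(ii).* Choose a steep point $x_0\in[\lambda_1/\Lambda,\lambda_1]$. Then choose steep points $x_{i+1}\in[2x_i,2\Lambda x_i]$, stopping at the first index $J$ with $x_J\ge R\lambda_1$. Since $R\le\Lambda^2$, the ratios $\rho_i=x_{i+1}/x_i$ satisfy
$$2\le\rho_i\le2\Lambda,\qquad\prod_i\rho_i\le2\Lambda^2R\le(2\Lambda)^4 .$$
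In particular, $J\le4\log_2(2\Lambda)$.

Every $y\in(x_i,x_{i+1})$ satisfies $\sqrt{x_i/y}+\sqrt{y/x_{i+1}}\ge2\rho_i^{-1/4}$. By Lemma 4.3, this interval contains at most $C_1\rho_i^{1/4}$ zeros of $G$. Convexity in $\log\rho_i$ gives
$$\sum_i\rho_i^{1/4}\le\sum_i\Bigl(1+(2\Lambda)^{1/4}\frac{\log\rho_i}{\log2\Lambda}\Bigr)\le J+4(2\Lambda)^{1/4}\lesssim\kappa^{1/8}.$$
Thus $\Phi'$ has $O(\kappa^{1/8})$ zeros in $[\lambda_1,R\lambda_1]$. Rolle's theorem and Corollary 3.2 complete the proof. ∎

## 5 Targets with many roots

The examples contain just one nonmonotone shape. Its rise is cancelled to high order by decreasing functions $e_t$.

### 5.1 A polynomial criterion

Fix $\kappa>1$, $\alpha>0$ and $\beta=\alpha/\kappa^2$. Write $z_t=1/(1+t)$. For a real polynomial $P$, define
$$\mathcal L(P)=\alpha z_\alpha^3P(z_\alpha)+\beta z_\beta^3P(z_\beta)-\frac2{\kappa-\kappa^{-1}}\int_{z_\alpha}^{z_\beta}zP(z)\,dz . \tag{6}$$
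For $K\ge2$, call a finite set $\mathcal T\subset(0,\infty)$ *$K$-admissible* if $\mathcal L(P)<0$ for every nonzero $P$ of degree at most $K-2$ that is nonnegative at all $z_t$, $t\in\mathcal T$.

**Lemma 5.1.** *If $\mathcal T$ is $K$-admissible, then some nonnegative combination $\Psi$ of $f_{\alpha,\beta}$ and the $e_t$, $t\in\mathcal T$, crosses some positive level at least $K$ times.*

*Proof.* Associate with a function $\Psi$ the vector $(\Psi^{(j)}(1)/j!)_{j=1}^{K-1}$. For $e_t$, its entries are $(-1)^j(j+1)z_t^{j+2}$. A nonzero linear functional on these vectors therefore sends $e_t$ to $z_t^3P(z_t)$, with $P\ne0$ and $\deg P\le K-2$. By (4), it sends $f_{\alpha,\beta}$ to a positive multiple of $\mathcal L(P)$.

Admissibility says that every nonzero functional is negative on at least one of our finitely many vectors. By compactness of the unit sphere, this persists under small changes of the vectors. It thus persists when derivatives are replaced by the divided differences $\Psi[y_1,\dots,y_{j+1}]$ at points $y_1<\dots<y_K$ close to $1$.

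By Farkas' lemma, nonnegative combinations then realize every vector of divided differences. In particular, we can arrange $\Psi(y_i)=\vartheta+(-1)^i$ for some constant $\vartheta$. Since $\Psi\ge0$, we have $\vartheta>0$. There are $K-1$ crossings between the $y_i$. By (2) and (5), each elementary function is largest at $0$, so $\Psi(0+)\ge\Psi(y_2)>\vartheta$. This gives another crossing in $(0,y_1)$. ∎

### 5.2 An explicit construction

For $M\ge3$, the $M$-point Gauss–Lobatto rule for $\int_0^1uP(u)\,du$ has positive weights and is exact through degree $2M-3$ [9]. Its interior nodes are the zeros of
$$\Pi(u)=u^{-2}(1-u)^{-1}\frac{d^{M-2}}{du^{M-2}}\bigl[u^M(1-u)^{M-1}\bigr].$$
Apply the rule to $(1-u)\Pi$ and $u\Pi$, and integrate by parts $M-2$ times. Since $\Pi(0)=M!/2$ and $\Pi(1)=(-1)^M(M-1)!$, the weights at $0$ and $1$ are
$$w_0=\frac2{M^2(M^2-1)},\qquad w_1=\frac1{M^2-1}.$$

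**Proposition 5.2.** *Let $M\ge3$, $\kappa\ge M^8/16$ and $\alpha=2\kappa/M^2$. There is a $(2M-1)$-admissible set with at most $3M-2$ elements.*

*Proof.* As the points $z_t$, take the $M$ Lobatto nodes mapped affinely to $[z_\alpha,z_\beta]$, together with the $2M-2$ Gauss–Legendre nodes of that interval.

Let $P\ne0$ have degree at most $2M-3$ and be nonnegative at these nodes. It cannot vanish at all the Gauss–Legendre nodes, so $\int_{z_\alpha}^{z_\beta}P>0$. Therefore
$$\int_{z_\alpha}^{z_\beta}zP>\int_{z_\alpha}^{z_\beta}(z-z_\alpha)P\ge(z_\beta-z_\alpha)^2\bigl(w_0P(z_\alpha)+w_1P(z_\beta)\bigr).$$
Insert $z_\beta-z_\alpha=(\alpha-\beta)z_\alpha z_\beta$ and compare with (6). We get $\mathcal L(P)<0$ provided that
$$\frac{2w_0}\kappa(1-\kappa^{-2})\,\alpha(1+\alpha)\ge(1+\beta)^2,\qquad 2\kappa w_1(1-\kappa^{-2})\,\alpha(1+\beta)\ge(1+\alpha)^2 .$$
Our choices give
$$\frac{2w_0\alpha^2}\kappa\ge\frac1{1-M^{-2}},\qquad2\kappa w_1=\frac\alpha{1-M^{-2}},\qquad\beta\le\frac1\alpha .$$
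Both conditions thus follow from $(1-M^{-2})(1+1/\alpha)^2\le1-\kappa^{-2}$. This holds because $\alpha\ge10M^2$, which makes the left side at most $1-0.7M^{-2}$. ∎

*Proof of Theorem 2.2(iii).* Put $M=\lfloor\sqrt2\,\kappa^{1/8}\rfloor$. The case $M=1$ follows from (2), and $M=2$ from a single dip. For $M\ge3$, take $\mathcal T$ from Proposition 5.2 and set
$$\widetilde A=\operatorname{diag}\bigl(\sqrt\alpha,(\sqrt t)_{t\in\mathcal T}\bigr),\qquad S=\operatorname{diag}(1/\kappa,0,\dots,0),\qquad L=I .$$
By (5), a suitable real $b$ makes $\Phi$ equal to the function $\Psi$ of Lemma 5.1. ∎

### 5.3 Prescribed spectra

A fixed blur does not let us choose the nodes. The next result shows that any sufficiently dense set works.

**Proposition 5.3.** *Let $K\ge2$ and $4K^2\sqrt\kappa\le\alpha\le\kappa/(4K^2)$. Suppose that the points $\varphi_t=\arctan\sqrt t$, $t\in\mathcal T$, divide $[0,\pi/2]$ into intervals of length at most $1/(16K)$. Then $\mathcal T$ is $K$-admissible.*

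*Proof.* Given $P$ as in the definition, put
$$T(\varphi)=2\sin\varphi\cos^3\varphi\,P(\cos^2\varphi),$$
and normalize so that $\int_0^{\pi/2}|T|=1$. This is an odd, $\pi$-periodic trigonometric polynomial of degree at most $2K$.

Bernstein's inequality $\|T'\|\le2K\|T\|$ holds in both $L^1$ and $L^\infty$ [10, Chapter X]. By symmetry, $\int_0^{\pi/2}|T'|\le2K$. Since $T(0)=0$, it follows that $\|T^{(j)}\|_\infty\le(2K)^{j+1}$. As $T$ vanishes to at least third order at $\pi/2$,
$$|T(\varphi)|\le(2K)^2\varphi,\qquad|T(\tfrac\pi2-\varphi)|\le\tfrac16(2K)^4\varphi^3\qquad(\varphi\ge0). \tag{7}$$

On each subinterval, $T$ is nonnegative at an endpoint. Its negative part therefore has total integral at most $(16K)^{-1}\int_0^{\pi/2}|T'|\le1/8$. Hence $\int_0^{\pi/2}T\ge3/4$.

We have $\varphi_\beta\le\sqrt\beta$ and $\pi/2-\varphi_\alpha\le1/\sqrt\alpha$. The hypothesis on $\alpha$ gives $(2K)^2\beta\le1/\kappa$, $(2K)^4\alpha^{-2}\le1/\kappa$ and $\kappa\ge(2K)^8$. By (7),
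$$\int_{z_\alpha}^{z_\beta}zP\,dz=\int_{\varphi_\beta}^{\varphi_\alpha}T\,d\varphi\ge\frac34-\frac1{2\kappa}-\frac1{24\kappa}\ge\frac12 .$$
Also, $tz_t^3P(z_t)=\frac12\sin\varphi_t\cos\varphi_t\,T(\varphi_t)$. So (7) bounds the two endpoint terms in (6) by $1/(12\kappa)$ and $1/(2\kappa)$. Thus $\mathcal L(P)\le7/(12\kappa)-1/\kappa<0$. ∎

## 6 Half-pixel deblurring

Let $\widetilde A$ be a periodic convolution on an $n_1\times n_2$ grid, with $n=n_1n_2$, and let $L=I$. Let $S$ average each $2\times2$ block. At the frequency $\omega\in[-\pi,\pi)^2$, its multiplier is [1, Proposition 5.1]
$$\gamma(\omega)=\cos\frac{\omega_1}2\cos\frac{\omega_2}2\,e^{-i(\omega_1+\omega_2)/2}.$$
On even square grids, this perturbation supplies both ingredients of Section 5. The anti-diagonal frequencies near $(\pi,-\pi)$ give dips of large ratio. The Nyquist line $\omega_1\equiv\pi$ gives the functions $e_t$.

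**Theorem 6.1 (Roots for the half-pixel pair).**

*(i) Every blur. If $\Phi\not\equiv0$, every target has at most $Cn^{1/8}$ roots. It has at most three if the spectrum of the blur or of the data is supported in $|\omega_1|,|\omega_2|\le\pi/2$.*

*(ii) A fixed blur. Fix a real, finitely supported kernel whose symbol $\nu$ satisfies $\nu(\pi,\pi)\ne0$ and $\nu(\pi,\omega_0)=0$ for some $\omega_0$. There is $c>0$ such that, for every sufficiently large even $m$, some $m\times m$ image $x$ with values in $[0,1]$ and some target give at least $cm^{1/4}=cn^{1/8}$ crossings for $b=\widetilde Ax$.*

*(iii) Explicit sizes. Let $m$ be even, and suppose $M=\lfloor\sqrt2\,(\sin\frac\pi m)^{-1/4}\rfloor\ge3$. On the $m\times m$ grid, some strictly positive kernel of unit mass, some image with values in $[0,1]$ and some target give at least $2M-1$ crossings for $b=\widetilde Ax$.*

Part (ii) applies to the $3\times3$ mean filter, whose symbol is $(1+2\cos\omega_1)(1+2\cos\omega_2)/9$. Part (iii) gives five crossings on a $64\times64$ grid, and seven on the $256\times256$ grid used in [1]. Since crossings are sign changes, they survive sufficiently small noise.

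*Proof.* (i) A nonzero value of $\cos(\omega_j/2)$ on the grid is at least $\sin(\pi/(2n_j))\ge1/n_j$. The attenuation ratio is therefore at most $n$. On the stated band, $|\gamma|\ge1/2$. Apply Theorem 2.2.

*Realization by images.* For (ii) and (iii), put
$$\omega_*=(\pi-2\pi/m,\,-\pi+2\pi/m),\qquad\kappa=1/\gamma(\omega_*)=(\sin\tfrac\pi m)^{-2}.$$
Then $m/\pi\le\sqrt\kappa\le m/2$. Suppose that, for some $\lambda_0>0$, the squared magnitude of the blur is $\lambda_0\alpha$ at $\omega_*$, and that it takes every value $\lambda_0t$, $t\in\mathcal T$, on the Nyquist line. By (5), these modes contribute positive multiples of $f_{\alpha,\alpha/\kappa^2}(\lambda/\lambda_0)$ and $e_t(\lambda/\lambda_0)$.

Conjugate frequencies contribute the same function, and the constant mode contributes nothing. Hence an image equal to $1/2$ plus a small combination of the corresponding cosines realizes a positive multiple of $\Psi(\lambda/\lambda_0)$, with $\Psi$ from Lemma 5.1. It remains to find an admissible $\mathcal T$.

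(ii) Put $a_\infty=|\nu(\pi,\pi)|$ and $a_*=|\nu(\omega_*)|$. For large $m$, we have $a_\infty/2\le a_*\le2a_\infty$. The function $|\nu(\pi,\cdot)|$ is Lipschitz and takes the values $0$ and $a_\infty$. Its positive grid values therefore include $a_\infty$ and divide $[0,a_\infty]$ into intervals of length at most $C_\nu/m$, where $C_\nu$ depends only on the kernel.

For a small fixed $\varepsilon\in(0,1)$, set
$$K=\bigl\lfloor\tfrac12\varepsilon^{1/2}\kappa^{1/8}\bigr\rfloor,\qquad\alpha=\frac{\varepsilon^2\kappa}{4K^2},\qquad\lambda_0=\frac{a_*^2}\alpha .$$
For large $m$, these satisfy $K\ge2$ and $4K^2\sqrt\kappa\le\alpha\le\kappa/(4K^2)$. Let $\mathcal T$ consist of the numbers $a^2/\lambda_0$, where $a$ runs through the positive grid values above.

Up to the node given by $a_\infty$, the gaps between the angles $\varphi_t$, including the gap from $0$, are at most
$$\frac{C_\nu\sqrt\alpha}{ma_*}\le\frac{C_\nu\varepsilon}{2Ka_\infty}.$$
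This is at most $1/(16K)$ if $\varepsilon$ is small enough. The remaining distance to $\pi/2$ is at most $2/\sqrt\alpha\le1/(K\kappa^{1/4})$, which is also at most $1/(16K)$ for large $m$. Proposition 5.3 applies, and $K\ge cm^{1/4}$.

(iii) Take $\alpha$ and $\mathcal T$ from Proposition 5.2. Since $m/2\ge\sqrt\kappa\ge M^4/4>3M$, we can assign distinct frequencies $\omega_t=(\pi,2\pi j/m)$, $1\le j<m/2$, to the elements of $\mathcal T$. The kernel
$$\mathbf i\mapsto m^{-2}\Bigl(1+2\sqrt{\lambda_0\alpha}\cos(\omega_*\cdot\mathbf i)+2\sum_{t\in\mathcal T}\sqrt{\lambda_0t}\cos(\omega_t\cdot\mathbf i)\Bigr)$$
has unit mass and the required spectrum. It is strictly positive for small $\lambda_0$. ∎

## 7 Conclusion

For simultaneously diagonalizable Tikhonov problems, the perturbation alone bounds how often an SSDM target can be met. The three-root example of [1] is the worst case when no surviving active mode is attenuated by more than a factor of two. For stronger attenuation the worst case grows like $\kappa^{1/8}$. In particular, no bound independent of the resolution holds for the bilinear half-pixel pair, even with a fixed local blur.

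The examples use specially chosen images, and we give no lower bound on the amplitude of their oscillations. They are consistent with the monotone curves that [1] reports for photographs. We have not determined the best constant in the upper bound. The attenuation at which five roots first become possible also remains open; by Theorem 2.2, it lies between $2$ and $411$.

## Appendix A. Supporting analysis

### A.1 Proof of Lemma 3.1

The inequality is clear for $e_t$. For a dip, scale to $p=1$ and put $\sigma=r+1/r\ge2$. Then $N(y)=y^2+\sigma y+1$ and $f=h^2$, where $h(y)=(y-1)/N(y)$. Since $f$ decreases strictly on $(0,1]$, we may assume $y>1$.

The right side of the inequality is $h(h+4yh')$, and
$$N^2(h+4yh')=-3y^3+(\sigma+7)y^2+(3\sigma+5)y-1 .$$
If this is negative, we are done. Otherwise,
$$3y^2<(\sigma+7)y+3\sigma+5, \tag{8}$$
and
$$H:=h+2yh'=\frac{y+1}{N(y)}\Bigl(1-\frac{2(y-1)^2}{N(y)}\Bigr)>0 .$$
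Since $h(h+4yh')\le H^2$, it suffices to show that $y<R$ and $|h(y/R)|>H$.

*The case $R=20\kappa$.* If $y\ge2\sigma$, the right side of (8) is at most $(\frac94+\frac{11}{16})y^2<3y^2$. Hence $y<2\sigma\le4\kappa$, so $y/R<1/5$. Then
$$|h(y/R)|>|h(1/5)|=\frac{20}{26+5\sigma}>\frac2{\sigma+2}\ge\frac{y+1}{N(y)}\ge H .$$

*The case $R=16/3$.* Now $\sigma\le5/2$, and (8) gives $y<25/6<R$. For $u>0$,
$$(1+u)^2\le N(u)\le u^2+\tfrac52u+1\le\tfrac98(1+u)^2 .$$
Consequently,
$$|h(3y/16)|\ge\frac{128(16-3y)}{9(16+3y)^2},\qquad H\le\frac{-2y^2+13y-2}{(y+1)(2y^2+5y+2)} .$$
Put $v=y-1\in(0,3.2)$. After clearing denominators, the first bound minus the second is
$$711-459v+7799v^2-341v^3-606v^4\ \ge\ 711-459v+502v^2\ >\ 0 .\qquad∎$$

### A.2 Proof of Lemma 4.1

Let $F$ and $U$ denote the weighted fall and rise, so the claim is $F\ge\frac{21}{20}U$. We may assume $U>0$, which implies $q>1$ and $p<\Lambda$. The weight satisfies
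$$u^{1/2}w(\lambda)\le w(u\lambda)\le u^{5/4}w(\lambda)\quad(u\ge1),\qquad\int_1^\Lambda\frac{w}{\lambda^2}\,d\lambda\le6 .$$
On $(p,q)$, we have $(q-\lambda)(\lambda+q-2p)\le q^2\le9p\alpha$ and $N\ge\alpha\lambda$. By (3), $|g|\le18p/(\alpha\lambda)^2$ there, so
$$U\le108\,p/\alpha^2. \tag{9}$$
We choose large absolute constants $p_0$, $\alpha_0$ and $C_0$, in that order. The following four cases cover all dips.

*Case 1: $\beta\ge9$.* We compare the rise with the preceding fall. When $p=1$, (3) gives the identity
$$g(1/u)+u^5g(u)=\frac{2u^3(u-1)^4(u+1)}{N(u)^3}.$$
By scaling, $g(p/u)\ge u^5|g(pu)|$ for every $p$ and $1\le u\le q/p$. Also, $g$ decreases on $(0,p)$; this follows from (3), because $q-2p\ge\beta$ makes $(\lambda+q-2p)/(\lambda+\beta)$ nonincreasing. Thus
$$g(pu^{-11/9})\ge u^5|g(pu)| .$$
For these $u$, the point $pu^{-11/9}$ lies in $[1,\Lambda]$, since it is at least $p^3/q^2\ge\beta/9$. Moreover, $w(pu^{-11/9})\ge u^{-25/9}w(pu)$. Substituting $\lambda=pu^{-11/9}$ gives
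$$F\ge\frac{11}9\int_1^{q/p}w(pu)\,|g(pu)|\,u^{-25/9+5-20/9}\,p\,du\ge\frac{11}9U .$$

*Case 2: $\beta<9$ and $p\ge p_0$.* Take $p_0\ge4$. On $[1,2]$, we have $N\le22\alpha$, and (3) gives $g\gtrsim pq^2/\alpha^3\ge p^2/\alpha^2$. Hence $F\gtrsim p^2/\alpha^2$. By (9), $F\ge2U$ once $p_0$ is large.

*Case 3: $p<p_0$ and $\alpha\ge\alpha_0$.* Put $Y=\min\{\alpha,\Lambda\}$. Since $q\le3\sqrt{p_0\alpha}$ and $q\le3p_0\sqrt\kappa$, we have $1<q\le Y/4$ once $\alpha_0$ and $C_0$ are large. On $[Y/2,Y]$, we then have $N\le4\alpha\lambda$, and (3) gives $g\gtrsim\alpha^{-3}$. Using $\alpha\le\kappa p_0$,
$$F\gtrsim\frac{Yw(Y)}{\alpha^3}\ge\frac1{\alpha^2}\min\Bigl\{\sqrt\alpha,\frac{\Lambda^2}\alpha\Bigr\}\ge\frac1{\alpha^2}\min\Bigl\{\sqrt{\alpha_0},\frac{C_0^2}{p_0}\Bigr\}.$$
By (9), $F\ge2U$ for large $\alpha_0$ and $C_0$. This is the only case that needs $\Lambda$ to be of order $\sqrt\kappa$.

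*Case 4: $\alpha<\alpha_0$.* Take $C_0\ge50\alpha_0$. Then $1<q<2q<\Lambda$, and $U\le w(q)f(q)$. The function
$$\lambda^2f(\lambda)=\Bigl(\frac{\lambda-p}{\lambda+\beta}\cdot\frac\lambda{\lambda+\alpha}\Bigr)^2$$
increases on $(p,\infty)$ and is at most $1$ there. Hence $f(2q)\ge f(q)/4$ and $f(\Lambda)\le\Lambda^{-2}$. Since $f(q)\ge f(3\alpha)\ge1/(64\alpha^2)$, it follows that $f(\Lambda)\le f(q)/30$. Splitting the final fall at $2q$,
$$\begin{aligned}F&\ge w(q)\bigl(f(q)-f(2q)\bigr)+\sqrt2\,w(q)\bigl(f(2q)-f(\Lambda)\bigr)\\&\ge\Bigl(1+\frac{\sqrt2-1}4-\frac{\sqrt2}{30}\Bigr)w(q)f(q)\ \ge\ \frac{21}{20}U .\qquad∎\end{aligned}$$
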